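# The Critical Dimension of Core-Stability in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared predictor is core-stable if no coalition $S$ of the $n$ agents can switch to a predictor that multiplies all its members' utilities by more than $n/|S|$. Such predictors exist for convex losses, and a model with $n-1$ parameters shows that the factor cannot be improved. We determine how many parameters this tightness requires. For coalitions of size $k$, the answer is
$$(1+o(1))\left(\frac{n}{\min(k,n-k)}+\frac{2\ln q}{\ln\ln q}\right),\qquad q=\frac{n}{\gcd(n,k)}\to\infty .$$
We also characterize all size-dependent factors that can be guaranteed to every coalition simultaneously with $d$ parameters. In particular, for $\eta<1/(d+1)$, some predictor stays weakly Pareto-optimal after *any* $\eta$ fraction of the agents is removed, while the scaling $|S|/n$ drops by at most $d\eta$. This loss is unavoidable. The same guarantees hold for small ensembles of arbitrary neural networks under label skew, with the number of classes in place of $d+1$.

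## 1 Introduction

In federated learning, agents with different data share one model, so fairness requires a rule for how much any group may be asked to give up. Chaudhury, Li, Kang, Li and Mehta [4] proposed *core-stability*: no coalition $S$ should prefer another predictor after its utilities from that predictor are scaled by $|S|/n$. They proved that maximizing the product of the utilities achieves this when the utilities are concave, and built the protocol CoreFed on that objective.

To justify the scaling, they let the predictor range over a simplex and give each agent a coordinate of her own. This model grows with the number of agents. A federation may instead have a million devices fitting a few coefficients, or devices that differ only in their proportions of ten labels. The example does not cover these cases.

This leads to two questions. *How many parameters must a model have before the factor $|S|/n$ becomes tight? With a given number of parameters, what can one predictor promise to all coalitions at once?*

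Low dimension is known to help at the extremes. In dimension $d$, the centroid gives each agent a $1/(d+1)$ fraction of her best utility [9]. There is also a point that no more than a $d/(d+1)$ fraction of the agents can jointly improve on [8]. These facts suggest that the answer to the first question is about $n/\min(k,n-k)$. It turns out to have a second, arithmetic term. For coalitions of size $k$, one parameter suffices when $n=2k$, but about $2\ln n/\ln\ln n$ are necessary and sufficient when $n=2k+1$.

**Our Contribution.**

- We find the critical dimension for every $n$ and $k$, including the leading constants (Section 4.2). The proof also gives the asymptotic size of the smallest 0/1 matrix game with a prescribed rational value.
- We characterize all scaling functions attainable in dimension $d$. Linear regression with $d+1$ groups of identical agents is always a worst case (Section 4.1).
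- We obtain an unimprovable trade-off between core-stability and robustness to noisy agents (Section 4.3).
- We extend the guarantees to deep networks under label skew (Section 4.4), and give a one-round protocol for fixed dimension (Section 4.5).

## 2 Related Work

**The Core in Public Decisions and Federated Learning.** The scaling $|S|/n$ was used for public goods by Fain, Munagala and Shah [7] and brought to federated learning in [4]. Later work gives an ordinal alternative [5], and algorithms and hardness results for budget-based versions of the core [11]. These guarantees do not improve with low dimension.

**Dimension in Social Choice.** Greenberg [8] proved that, for convex preferences in dimension $d$, a point unbeaten by every coalition of size $k$ always exists exactly when $k>dn/(d+1)$. The centroid bound is the Minkowski–Radon inequality (see [9]). For concave utilities, Theorem 1 contains both guarantees and that of [4]. Its proof begins with Browder's partition-of-unity argument [3] and Carathéodory's theorem, in the manner of Greenberg's theorem. Its criterion is the non-emptiness of the core of a transferable-utility game [2, 12].

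**Binary Matrices.** We use the ill-conditioned matrices of Alon and Vũ [1], which Hansen et al. [10] applied to matrix games. Closest to our construction is [14]. Following work of Shitov on determinants, it realizes any denominator $p$ in a nonnegative solution of a binary system $Ax=\mathbf 1$ of order $(2+o(1))\ln p/\ln\ln p$. In our terms, this prescribes the coalition size. We must also prescribe the number of agents and cover all agents equally. The rounding step in Lemma 5 appears in [14], and a relative of the binary gadget in Lemma 4 appears in [6].

## 3 Core-Stability with a General Scaling

**Problem Setup.** An *instance* consists of a nonempty compact set $P$ of predictors and $n$ agents with continuous utilities $u_i:P\to\mathbb R_{>0}$. As in [4], a utility is typically a constant $M$ minus an expected loss. We write $\Delta_m$ for the probability simplex in $\mathbb R^m$, and $x(T)=\sum_{c\in T}x_c$. We consider two classes.

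- An instance is *concave of dimension $d$* if $P$ is convex of dimension at most $d$ and every $u_i$ is concave.
- An instance has *$m$ sources* if $u_i=\sum_{c=1}^m\pi_{ic}v_c$, where $\pi_i\in\Delta_m$ and the $v_c:P\to\mathbb R_{>0}$ are continuous. No convexity or dimension bound is assumed. Here both the server and the coalitions may use lotteries over predictors, valued by expected utility.

A *scaling function* is a nondecreasing $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$.

**Definition 1 ($\gamma$-Stability).** A nonempty coalition $S$ *blocks* $\theta$ through $\theta'$ if $\gamma(|S|/n)\,u_i(\theta')>u_i(\theta)$ for all $i\in S$. An unblocked predictor is *$\gamma$-stable*. We call $\gamma$ *attainable in dimension $d$* if every concave instance of dimension $d$, with any number of agents, has a $\gamma$-stable predictor.

A larger $\gamma$ is a stronger guarantee, and core-stability is the case $\gamma(s)=s$.

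**Definition 2 (Critical Dimension).** For $1\le k<n$, let $D(n,k)$ be the least $d$ with the following property. For every $\alpha\in(k/n,1]$, some concave instance of dimension $d$ with $n$ agents has no $\gamma$-stable predictor for $\gamma(s)=\alpha\cdot\mathbb 1[s\ge k/n]$.

The definition in [4] lets all but one of the blocking inequalities be weak. Since utilities are positive, that changes matters only by a factor arbitrarily close to $1$, and leaves $D(n,k)$ unchanged.

### 3.1 A Small Example

Take five agents and coalitions of two. The example of [4] has dimension four, but three is enough. Let $P=\Delta_4$ and give the agents utilities $\theta_1,\theta_2,\theta_3,\theta_4,\theta_4$, plus a tiny constant. Either $\theta_4\le2/5$, or two of the first three coordinates sum to at most $2/5$. In both cases some pair gains a factor of almost $5/2$ by taking all the mass.

In dimension two, some predictor always limits every pair to a factor of $2$. This follows from Lemma 1 below, because five agents cannot form three disjoint pairs. Thus $D(5,2)=3$.

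## 4 Core-Stability in Bounded Dimension

### 4.1 Existence of Stable Predictors

We first show that instability is always witnessed by a few coalitions.

**Lemma 1.** *Suppose that a concave instance of dimension $m-1$ has no $\gamma$-stable predictor, or that an instance with $m$ sources has no $\gamma$-stable lottery over at most $m$ predictors. Then there are coalitions $S_1,\dots,S_r$ with $r\le m$ and $\gamma_j:=\gamma(|S_j|/n)>0$, and $\lambda\in\Delta_r$, such that*
$$\sum_{j:\,i\in S_j}\frac{\lambda_j}{\gamma_j}<1\qquad\text{for every agent } i.\tag{1}$$

For the converse, we use the example of [4] with groups of unequal sizes. Given $w\in\Delta_m$, consider the system
$$x\in\Delta_m,\qquad x(T)\ge\gamma(w(T))\quad\text{for all }T\subseteq[m].\tag{2}$$

**Lemma 2.** *If $nw$ is integral and (2) is infeasible, then some least-squares regression instance with $n$ agents, $m-1$ parameters and $m$ sources has no $\gamma$-stable predictor or lottery.*

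**Theorem 1.** *Let $d\ge1$ and $m=d+1$. For a scaling function $\gamma$, the following are equivalent.*

1. *$\gamma$ is attainable in dimension $d$.*
2. *Every instance with $m$ sources has a $\gamma$-stable lottery over at most $m$ predictors.*
3. *System (2) is feasible for every rational $w\in\Delta_m$.*

*Proof Sketch.* Lemma 1 reduces any counterexample to $m$ coalitions. Linear programming then replaces the population by $m$ weighted agents without shrinking any of these coalitions. A solution of (2) for these weights contradicts (1). Full proofs are in Appendix A.

**Implications.** Every rule for dividing one unit among $d+1$ weighted groups yields a fairness theorem for all convex losses in dimension $d$.

| Division rule | Scaling $\gamma(s)$ for $s>0$ | Guarantee |
|---|---|---|
| In proportion to weight | $s$ | Core-stability [4] |
| Equally | $1/(d+1)$ | Minkowski–Radon [9] |
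| All to a heaviest group | $\mathbb 1[s>d/(d+1)]$ | Greenberg [8] |
| In proportion to weight above $\eta$ | $\gamma_\eta(s)$ | Theorem 3 |

With one parameter, $\gamma$ is attainable exactly when $\gamma(s)+\gamma(1-s)\le1$ for all rational $s$.

### 4.2 Tightness of the Factor $|S|/n$

We now come to the main result.

**Theorem 2.** *Write $\min(k,n-k)/n=p/q$ in lowest terms, and put $t=q/p$ and $m=D(n,k)+1$. For an absolute constant $C$,*
$$p^2t^t\le m^m\le C^m p^2t^t.\tag{3}$$
*Consequently, uniformly as $q\to\infty$,*
$$D(n,k)=(1+o(1))\left(t+\frac{2\ln q}{\ln\ln q}\right).$$

If $k/n$ is tight, Lemma 1 produces $m$ coalitions that fractionally partition the agents. The lower bound then comes from a weighted use of Hadamard's inequality.

**Lemma 3.** *Let $A$ be an invertible $r\times r$ 0/1 matrix. Suppose $A\mu=\mathbf 1$, where $\mu\ge0$ and $\sum_j\mu_j=t=q/p$ in lowest terms. Then $p^2t^t\le r^r$.*

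For the upper bound, we divide the agents into few groups from which a coalition can be drawn evenly.

**Definition 3 (Split).** A *signed $(q,p)$-split* is a list of integers with sum $q$, together with a random sublist that always has sum $p$ and contains each entry with probability $p/q$. It is a *split* if all entries are positive. Its *length* is the number of entries.

Section 3.1 used the $(5,2)$-split with entries $1,1,1,2$. We build short splits in three steps.

**Lemma 4.** *For every integer $Q\ge1$, there is a list of $O(\log 2Q)$ positive integers that supports a $(Q,z)$-split for every integer $z\in[Q/4,3Q/4]$.*

**Lemma 5.** *Let $p/q\in[1/3,2/3]$. Suppose the inverse of some $h\times h$ 0/1 matrix has an entry of absolute value at least $q$. Then there is a signed $(q,p)$-split of length $h+O(\log 2h)$.*

**Lemma 6.** *Let $p/q\in[1/3,2/3]$. A signed $(q,p)$-split of length $r$ yields a $(q,p)$-split of length at most $r+O(\log 2r)$.*

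*Proof Sketch of Theorem 2.* The lower bound is described above. For the upper bound, set aside entries equal to $p$ until the remaining total is between $2p$ and $3p$. This takes fewer than $t$ entries. The matrices of [1], with Lemmas 5 and 6, split the remainder into about $2\ln p/\ln\ln p$ entries. Lemma 2 turns the split into a regression instance. Full proofs are in Appendix B.

**Implications.** When $p=1$, inequality (3) and the split into $t$ ones give $D(n,k)=t-1$ exactly. So the example of [4] has the least possible dimension for single agents. When $k/n$ is bounded away from $0$ and $1$, only $O(\log n/\log\log n)$ parameters are needed. The proof also settles two related extremal questions asymptotically.

**Corollary 1.** *The bounds (3) and the asymptotic formula hold for the least order of a square 0/1 matrix game with value $k/n$. They also hold for the fewest edges in a $k$-uniform hypergraph on $n$ vertices with a perfect fractional matching.*

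### 4.3 Core-Stability with Noisy Agents

Robustness to poor data is a main motivation in [4], but a small minority can still move the maximizer of the product. Let $P=[0,1]$. If a $1-\eta$ fraction of the agents have utility close to $\theta$, and the rest have utility close to $1-\theta$, the maximizer is close to $1-\eta$. Every majority agent prefers $\theta=1$.

The requirement $\gamma(1-\eta)=1$ rules this out. It says that the predictor remains weakly Pareto-optimal after any set of at most $\eta n$ agents is deleted. Define
$$\gamma_\eta(s)=\min\left\{1,\ \frac{\max\{0,\,s-d\eta\}}{1-(d+1)\eta}\right\}.$$

**Theorem 3.** *Let $d\ge1$, and let $\eta\in[0,1/(d+1))$ be rational. In dimension $d$:*

1. *$\gamma_\eta$ is attainable. It satisfies $\gamma_\eta(1-\eta)=1$ and $\gamma_\eta(s)\ge s-d\eta$.*
2. *Every attainable $\gamma$ with $\gamma(1-\eta)=1$ has $\gamma(d\eta)=0$.*
3. *Every attainable $\gamma\ge\gamma_\eta$ equals $\gamma_\eta$ at all rational points.*

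The proof is in Appendix C.

**Implications.** The functions $\gamma_\eta$ form a path of unimprovable guarantees from core-stability to Greenberg's theorem. If at least $(1-\eta)n$ agents share a unique best predictor, a $\gamma_\eta$-stable predictor recovers it exactly, whatever data the others hold.

### 4.4 Deep Neural Networks under Label Skew

Suppose the agents share $m$ class-conditional distributions and differ only in their class proportions $\pi_i$. This is the population model behind the label-skew experiments of [4]. Let $v_c(\theta)$ be $M$ minus the expected loss of the network $\theta$ on class $c$. The instance then has $m$ sources, whatever the architecture.

By Theorem 1, every scaling attainable in dimension $m-1$ is achieved by a lottery over at most $m$ networks. If the loss is convex in the network's output, averaging the outputs is at least as good for every agent, by Jensen's inequality. The resulting deterministic ensemble is stable against *every* network in $P$, whereas the guarantee for a single network in [4] is local.

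For example, with ten classes, some ensemble of at most ten networks has scaling $(s-0.09)/0.9$ on $[0.09,0.99]$. In particular, no network is strictly preferred to it by 99% of the agents.

### 4.5 Computation in Fixed Dimension

**Proposition 1.** *Let $\gamma$ be attainable in dimension $d\ge1$, and let $0<\epsilon<1$. For a concave instance of dimension $d$, the server can find a $(1-\epsilon)^2\gamma$-stable predictor in one round, in which each agent reports at most $(3d/\epsilon)^d$ utility values.*

The protocol uses a net that depends only on $P$ and $\epsilon$, and needs no Lipschitz bound. It is given in Appendix C.

## 5 Conclusion

Whether the factor $|S|/n$ is tight depends on the dimension of the model and on the arithmetic of the coalition size. We determined the threshold asymptotically and characterized all size-based guarantees available in a given dimension. The exact value of $D(n,k)$ remains open in general. So does the question of whether approximately $\gamma_\eta$-stable predictors can be computed in time polynomial in $d$.

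## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.

[2] O. N. Bondareva. Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki*, 1963.

[3] F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 1968.

[4] B. R. Chaudhury, L. Li, M. Kang, B. Li and R. Mehta. Fairness in federated learning via core-stability. *NeurIPS*, 2022.

[5] B. R. Chaudhury, A. Murhekar, Z. Yuan, B. Li, R. Mehta and A. D. Procaccia. Fair federated learning via the proportional veto core. *ICML*, 2024.

[6] D. Cherkashin and F. Petrov. On small $n$-uniform hypergraphs with positive discrepancy. *J. Combin. Theory B*, 2019.

[7] B. Fain, K. Munagala and N. Shah. Fair allocation of indivisible public goods. *EC*, 2018.

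[8] J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 1979.

[9] B. Grünbaum. Measures of symmetry for convex sets. *Proc. Sympos. Pure Math.* 7, 1963.

[10] K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii and E. Tsigaridas. Patience of matrix games. arXiv:1206.1751.

[11] S. Pyne and P. Verma. Approximating the core: algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875.

[12] L. S. Shapley. On balanced sets and cores. *Naval Res. Logist. Quart.*, 1967.

[13] L. S. Shapley and R. N. Snow. Basic solutions of discrete games. *Contributions to the Theory of Games I*, 1950.

[14] Positive discrepancy and the denominators of binary matrices. arXiv:2612.28495.

## A Missing Proofs from Section 4.1

We use a standard consequence of linear programming.

**Fact.** *Let $z$ be a convex combination of finitely many vectors in $\mathbb R^m_{\ge0}$.*

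*(i) It is a nonnegative combination of at most $m$ of them with coefficient sum at most $1$. The coefficients can be chosen rational if $z$ and the vectors are rational.*

*(ii) If none of the vectors is zero, it is also such a combination with coefficient sum at least $1$.*

Indeed, minimize or maximize the coefficient sum over all nonnegative representations of $z$, and take an optimal vertex. In (ii), this polyhedron is bounded.

### A.1 Proof of Lemma 1

Consider the concave case. For each pair $(S,\theta')$, the predictors that $S$ blocks through $\theta'$ form a relatively open subset of $P$. Finitely many of these sets, given by pairs $(S_j,\theta_j)$, cover $P$. Let $\lambda_j(\cdot)$ be a continuous partition of unity subordinate to this cover.

By Brouwer's theorem, the map $\theta\mapsto\sum_j\lambda_j(\theta)\theta_j$ has a fixed point $\theta$. Thus $\theta$ is a convex combination of predictors through which it is blocked. By Carathéodory's theorem, after relabelling, $\theta=\sum_{j\le r}\lambda_j\theta_j$ with $r\le m$ and all $\lambda_j>0$. Concavity gives
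$$u_i(\theta)\ge\sum_{j\le r}\lambda_ju_i(\theta_j).\tag{4}$$
Blocking implies $\gamma_j>0$ and $u_i(\theta_j)>u_i(\theta)/\gamma_j$ for $i\in S_j$. Also $u_i(\theta_j)>0$ for $i\notin S_j$. Substituting into (4) and dividing by $u_i(\theta)$ proves (1).

With $m$ sources, identify lotteries with points of the compact convex set $K=\operatorname{conv}v(P)\subset\mathbb R^m_{>0}$. Agent $i$ has utility $\pi_i\cdot z$ at $z\in K$. By Fact (i), each $z\in K$ is coordinatewise at most some lottery over at most $m$ predictors. That lottery is blocked, so $z$ is blocked too.

The fixed-point argument, applied in $K$, gives a point $z$ that is a convex combination of points $z_j$ through which it is blocked. Applying Fact (ii) and normalizing gives $z\ge\sum_{j\le r}\lambda_jz_j$ with $r\le m$ and $\lambda\in\Delta_r$. This yields (4), and (1) follows as before. ∎

### A.2 Proof of Lemma 2

By compactness,
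$$\delta=\min_{x\in\Delta_m}\max_{T\subseteq[m]}\big(\gamma(w(T))-x(T)\big)>0 .$$
Put $\epsilon=\delta/m$ and $P=\Delta_m$. Give $nw_c$ agents the utility
$$v_c(\theta)=M-\frac\epsilon2\Big(\theta_c-\frac1\epsilon\Big)^2=\theta_c+\epsilon-\frac\epsilon2\theta_c^2,\qquad M=\epsilon+\frac1{2\epsilon}.$$
After substituting $\theta_m=1-\sum_{c<m}\theta_c$, each loss is the squared residual of a linear model with $m-1$ parameters on one labelled point. Moreover, $\theta_c<v_c(\theta)\le\theta_c+\epsilon$.

Given $\theta$, choose $T$ with $g:=\gamma(w(T))\ge\theta(T)+m\epsilon$. Then $w(T)>0$. Define $\theta'\in\Delta_m$, supported on $T$, by
$$\theta'_c=\frac{\theta_c+\epsilon}{\theta(T)+|T|\epsilon}.$$
For $c\in T$,
$$g\,v_c(\theta')>g\,\theta'_c\ge\theta_c+\epsilon\ge v_c(\theta).$$
So the agents of the groups in $T$ block $\theta$. By concavity, no agent prefers a lottery to its mean, so every lottery is blocked as well. ∎

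### A.3 Proof of Theorem 1

By Lemma 2, each of statements 1 and 2 implies statement 3.

Now assume statement 3, and suppose that statement 1 or 2 fails. Take $S_j$, $\gamma_j$ and $\lambda$ from Lemma 1. Let $a_i\in\{0,1\}^r$ record which coalitions contain agent $i$. The average of the $a_i$ is $(|S_j|/n)_{j\le r}$.

Fact (i) gives a set $I$ of at most $m$ agents, with rational weights of total at most $1$, such that each $S_j\cap I$ has weight $|S_j|/n$. Scale the weights up to total $1$ and pad with zeros. This gives a rational $w\in\Delta_m$ with $w(S_j\cap I)\ge|S_j|/n$.

Let $x$ solve (2) for $w$. Since $\gamma$ is nondecreasing, $x(S_j\cap I)\ge\gamma_j$. Hence, by (1),
$$1=\sum_j\lambda_j\le\sum_j\frac{\lambda_j}{\gamma_j}\,x(S_j\cap I)=\sum_{i\in I}x_i\sum_{j:\,i\in S_j}\frac{\lambda_j}{\gamma_j}<1,$$
a contradiction. ∎

## B Missing Proofs from Section 4.2

### B.1 Proof of Lemma 3

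By Cramer's rule, $t\det A$ is an integer, so $p$ divides $\det A$. Let $c_j\in[1,r]$ be the number of ones in column $j$. From $A\mu=\mathbf 1$ we get $\mu_j\le1$ and $\sum_j\mu_jc_j=r$. Hadamard's inequality and the weighted AM–GM inequality give
$$p^2\le(\det A)^2\le\prod_jc_j=\prod_jc_j^{\mu_j}\prod_jc_j^{1-\mu_j}\le\Big(\frac rt\Big)^t r^{\,r-t}=\frac{r^r}{t^t}.\qquad∎$$

### B.2 Proof of Lemma 4

If $Q<12$, use $Q$ ones and a uniformly random sublist of size $z$.

Otherwise, let $L\ge0$ be maximal with $12(2^{L+1}-1)\le Q$. Take twelve copies of each of $1,2,\dots,2^L$. The remainder is less than $24\cdot2^L$. Cover it with at most 23 more copies of $2^L$ and at most one more copy of each smaller power. Thus $Q=\sum_{i=0}^Ln_i2^i$, with all $n_i\ge12$ and $\sum_i n_i=O(\log Q)$.

Put $\sigma=z/Q$ and $\tau_i=\sigma\sum_{j\ge i}n_j2^{j-i}$. Then $\tau_0=z$, $\tau_{L+1}=0$ and $\tau_i-2\tau_{i+1}=\sigma n_i$. Round each $\tau_i$ randomly to $\hat\tau_i\in\{\lfloor\tau_i\rfloor,\lceil\tau_i\rceil\}$ with mean $\tau_i$, and set $c_i=\hat\tau_i-2\hat\tau_{i+1}$.

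We have $\mathbb Ec_i=\sigma n_i$ and $|c_i-\sigma n_i|<3$. Both $\sigma n_i$ and $(1-\sigma)n_i$ are at least $3$, so $0\le c_i\le n_i$. Select $c_i$ of the copies of $2^i$ uniformly at random. Each entry is selected with probability $\sigma$, and the selected sum telescopes to $\hat\tau_0=z$. ∎

We call this list the *counter for $Q$*. To *run it at* a random integer $Z\in[Q/4,3Q/4]$, draw $Z$ and then draw the corresponding sublist. The selected sum is $Z$, and each entry is selected with probability $\mathbb EZ/Q$.

### B.3 Proof of Lemma 5

Put $\rho=p/q$. Let $A$ be the given matrix, and let $\chi\ge q$ be the largest absolute value of an entry of $A^{-1}$. After permuting the columns of $A$, this entry lies in the last row $\phi^{\mathsf T}$ of $A^{-1}$, say in column $i_0$. Let $g$ be the last column of $A$, and let $B$ be $A$ with that column replaced by zeros. Then
$$\phi^{\mathsf T}B=0,\qquad\phi^{\mathsf T}g=1,\qquad\|\phi\|_1\le h\chi .$$

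*Step 1: Encoding $p$ and $q$ by short vectors.* Let $x=A^{-1}e_{i_0}$, so that $|x_h|=\chi$. With $\xi=-x/x_h$, we have $g=B\xi+e_{i_0}/x_h$. For an integer $\tau\in[0,\chi]$, define the integer vector
$$a(\tau)=\tau g-B\lfloor\tau\xi\rfloor=B(\tau\xi-\lfloor\tau\xi\rfloor)+\frac{\tau}{x_h}e_{i_0},$$
where floors are taken coordinatewise. Then $\phi^{\mathsf T}a(\tau)=\tau$ and $\|a(\tau)\|_\infty\le h$.

Let $\kappa=\lfloor\chi/q\rfloor$, so that $\chi/2\le\kappa q\le\chi$. Put $a=a(\kappa p)$ and $b=a(\kappa q)$. The multiples of $g$ cancel in $pb-qa$, so
$$pb-qa=By\qquad\text{for some }y\in\mathbb Z^h .$$
The last column of $B$ is zero, so we may choose $y_h$ to make $\sum_jy_j=0$. For $R_i=\{j:B_{ij}=1\}$, we then have $y(R_i)=pb_i-qa_i$. The complement of $R_i$ has the opposite sum.

*Step 2: The main block.* The first $h$ entries of the list are $6hy_1,\dots,6hy_h$. We select a sublist using the following mutually exclusive events.

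For each $i$, with probability $|\phi_i|/(6h\kappa q)$, select $R_i$ if $\phi_i>0$ and its complement if $\phi_i<0$. On this event put
$$(X,Y)=6h\operatorname{sgn}(\phi_i)\,(b_i,a_i).$$
These events have total probability at most $h\chi/(6h\kappa q)\le1/3$. Together they select entry $j$ with probability
$$\frac1{6h\kappa q}\Big((\phi^{\mathsf T}B)_j+\sum_{i:\,\phi_i<0}|\phi_i|\Big).$$
Since $\phi^{\mathsf T}B=0$, this is the same number $\beta\le1/3$ for every $j$.

With a further probability $\rho-\beta\in[0,2/3]$, select the whole block. Otherwise select nothing. In both cases put $X=Y=0$.

Every entry is now selected with probability $\rho$. The block has total $0$, and its selected sum is always $pX-qY$. Moreover,
$$\mathbb EX=\frac{\phi^{\mathsf T}b}{\kappa q}=1,\qquad\mathbb EY=\frac{\phi^{\mathsf T}a}{\kappa q}=\rho,\qquad|X|,|Y|\le6h^2 .$$

*Step 3: Cancelling the fluctuation.* Let $Q=96h^2$, and let $Z$ be a random integer with mean $\rho Q$ and $|Z-\rho Q|<1$. Append three counters:

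| Counter for | Entries multiplied by | Run at | Mean of that value |
|---|---|---|---|
| $Q$ | $p$ | $Z+1-X$ | $\rho Q$ |
| $Q+1$ | $q$ | $Z+Y$ | $\rho(Q+1)$ |
| $Q$ | $-(p+q)$ | $Z$ | $\rho Q$ |

Each value is within $6h^2+2\le Q/12$ of its mean. Since $\rho\in[1/3,2/3]$, it lies in the range allowed by Lemma 4. Every new entry is therefore selected with probability $\rho$.

The whole list has sum $pQ+q(Q+1)-(p+q)Q=q$. The selected sum is always
$$(pX-qY)+p(Z+1-X)+q(Z+Y)-(p+q)Z=p .$$
The length is $h+O(\log 2h)$. ∎

### B.4 Proof of Lemma 6

If $q<13r$, use the counter for $q$, run at $p$.

Otherwise, let $w_1,\dots,w_r$ be the signed entries and $T$ the random set of selected indices. Put $\rho=p/q$ and $N=\lfloor q/(13r)\rfloor\ge q/(26r)$. Replace each $w_c$ by the number $w'_c\in\{1,\dots,N\}$ congruent to it modulo $N$. The new total $W=\sum_cw'_c$ is at most $q/13$.

By the congruences, both
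$$Q=\frac{q-W}N\qquad\text{and}\qquad Z=\frac{p-w'(T)}N$$
are integers, and $1\le Q\le26r$. Since $\mathbb E\,w'(T)=\rho W$, we have $\mathbb EZ=\rho Q$. Also,
$$|Z-\rho Q|=\frac{|\rho W-w'(T)|}{N}\le\frac WN\le\frac Q{12}.$$
Append the counter for $Q$, multiplied by $N$ and run at $Z$. All entries are positive and are selected with probability $\rho$. The total is $W+NQ=q$, and the selected sum is $w'(T)+NZ=p$. ∎

### B.5 Proof of Theorem 2

*Splits give tight instances.* Take a $(q,p)$-split of length $r$. If $k>n/2$, replace its random set $T$ by the complement. Divide the entries by $q$ to obtain $w\in\Delta_r$. Then $nw$ is integral, $w(T)=k/n$ always, and $\mathbb E\,x(T)=k/n$ for every $x\in\Delta_r$.

So (2) is infeasible for $\gamma(s)=\alpha\cdot\mathbb 1[s\ge k/n]$ whenever $\alpha>k/n$. By Lemma 2, $m\le r$. In particular, $m$ is finite, because $q$ ones support a split.

*Lower bound.* For each $\alpha\in(k/n,1]$, apply Lemma 1 to the instance in Definition 2. Trim each coalition to exactly $k$ agents. We obtain at most $m$ sets and a probability vector $\lambda$ such that every agent has load $\sum_{j:i\in S_j}\lambda_j<\alpha$.

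Let $\alpha\downarrow k/n$ along a sequence on which the sets are fixed and $\lambda$ converges. In the limit, every load is at most $k/n$. The loads sum to $k$, so they all equal $k/n$. If $k>n/2$, complement the sets. In either case the sets now have size $n/t$, and the system
$$\sum_j\mu_j\mathbf 1_{S_j}=\mathbf 1,\qquad\mu\ge0\tag{5}$$
is feasible. Every solution has $\sum_j\mu_j=t$.

At a vertex of (5), the $r\le m$ sets with $\mu_j>0$ have linearly independent incidence vectors. Restrict to $r$ agents on which these vectors remain independent. Lemma 3 gives $p^2t^t\le r^r\le m^m$.

*Upper bound.* Alon and Vũ [1] construct, for every $h$, an invertible $h\times h$ 0/1 matrix whose inverse has an entry of absolute value at least $h^{h/2}2^{-(2+o(1))h}$ (see also [10, Theorem 16]). This is at least $(h/c_0)^{h/2}$ for an absolute constant $c_0\ge1$. Let $h$ be the least positive integer with $(h/c_0)^{h/2}\ge3p$. By minimality,
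$$h\ln h\le2\ln p+O(h).$$

Put $j=\lfloor t\rfloor-2\ge0$ and $q'=q-jp\in[2p,3p)$. Lemmas 5 and 6 give a $(q',p)$-split of length at most $h'=h+O(\log2h)$.

Append $j$ entries equal to $p$. With probability $q'/q$, use the old random sublist. Otherwise select one new entry uniformly. Every entry is selected with probability $p/q$, so this is a $(q,p)$-split. Hence $m\le m_0:=t+h'$, and
$$m_0\ln m_0\le t\ln t+h'\ln h'+m_0\ln2\le t\ln t+2\ln p+m_0\ln C$$
for an absolute constant $C$. That is, $(m_0/C)^{m_0}\le p^2t^t$. The function $(x/C)^x$ is at most $1$ for $0<x\le C$ and increasing for $x\ge C$. Therefore $(m/C)^m\le p^2t^t$, which completes (3).

*Asymptotics.* Since $m^m\ge p^2t^2=q^2$, we have $m\to\infty$ as $q\to\infty$. Put $L=2\ln q/\ln\ln q$, so that $L\ln L\sim2\ln q$. By (3),
$$m\ln m\sim(t-2)\ln t+2\ln q\sim t\ln t+L\ln L\sim(t+L)\ln(t+L).$$
The last step holds because the two sides differ by at most $(t+L)\ln2$. All estimates are uniform in $t$, so $m\sim t+L$. ∎

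### B.6 Proof of Corollary 1

By B.5, it suffices to show that each quantity satisfies the lower bound in (3) and is at most the length $r$ of any $(q,p)$-split.

For games, replacing $A$ by $\mathbf 1\mathbf 1^{\mathsf T}-A^{\mathsf T}$ changes the value $\rho$ to $1-\rho$, so we may take the value to be $p/q$. By Shapley and Snow [13], a game of value $\rho>0$ has an invertible square submatrix $A'$ of the same value, with $(A')^{-1}\mathbf 1\ge0$ and $\mathbf 1^{\mathsf T}(A')^{-1}\mathbf 1=1/\rho$. Lemma 3 gives the lower bound.

Conversely, consider the incidence matrix between the entries of a split and its possible sublists. The normalized entries and the law of the sublist are equalizing strategies, so this game has value $p/q$. Its Shapley–Snow submatrix has order at most $r$.

For hypergraphs, a perfect fractional matching is a solution of (5), after complementing the edges and rescaling if $k>n/2$. So the lower bound of B.5 applies. Conversely, a split partitions the $n$ vertices into $r$ groups and gives a perfect fractional matching whose edges are unions of groups. Its defining system has at most $r$ distinct equations, so a vertex solution uses at most $r$ edges. ∎

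## C Missing Proofs from Sections 4.3 and 4.5

### C.1 Proof of Theorem 3

Let $m=d+1$ and $w\in\Delta_m$. Put $b_c=\max\{0,w_c-\eta\}$, so that $b([m])\ge1-m\eta>0$. We show that $x=b/b([m])$ solves (2).

Fix $T$ and let $s=w(T)$. If $b$ vanishes outside $T$, then $x(T)=1$. Otherwise $b([m]\setminus T)\le1-s-\eta$, and
$$x(T)\ge1-\frac{1-s-\eta}{1-m\eta}=\frac{s-d\eta}{1-m\eta}.$$
In both cases $x(T)\ge\gamma_\eta(s)$. Theorem 1 shows that $\gamma_\eta$ is attainable. The rest of statement 1 follows from the formula.

Now let $\gamma$ be attainable with $\gamma(1-\eta)=1$. For rational $s\in[d\eta,1-\eta]$, put $s'=1-s+(d-1)\eta$, which lies in the same interval. Let $x$ solve (2) for
$$w=\big(\underbrace{\eta,\dots,\eta}_{d-1},\ s-(d-1)\eta,\ 1-s\big).$$
Taking $T=[m]\setminus\{c\}$ forces $x_c=0$ for each $c\le d-1$. The sets $[d-1]\cup\{d\}$ and $[d-1]\cup\{d+1\}$ have weights $s$ and $s'$, so
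$$\gamma(s)+\gamma(s')\le x_d+x_{d+1}=1=\gamma_\eta(s)+\gamma_\eta(s').$$
At $s=d\eta$ we have $s'=1-\eta$, which proves statement 2. If $\gamma\ge\gamma_\eta$, the same inequality forces $\gamma(s)=\gamma_\eta(s)$. Outside the interval, equality follows from monotonicity. ∎

### C.2 Proof of Proposition 1

Work in the affine hull of $P$. By John's ellipsoid theorem, we may assume $\mathbb B\subseteq P\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. Let $N$ be an $\epsilon$-net of $(1-\epsilon)P$, contained in that set, with $|N|\le(3d/\epsilon)^d$.

For each $\theta\in P$, some $y\in N$ equals $(1-\epsilon)\theta+\epsilon b$ with $b\in\mathbb B$. Concavity and positivity give
$$u_i(y)\ge(1-\epsilon)u_i(\theta)\qquad\text{for all }i.\tag{6}$$

The agents report their utilities on $N$. The server returns a point of $N$ that is not blocked, with scaling $(1-\epsilon)\gamma$, through any point of $N$. It tests each pair of points by sorting the agents' utility ratios.

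Such a point exists, by applying (6) to a $\gamma$-stable predictor. If the returned point were blocked with scaling $(1-\epsilon)^2\gamma$ through some $\theta'\in P$, then applying (6) to $\theta'$ would give a block with scaling $(1-\epsilon)\gamma$ through a point of $N$. This contradicts the server's choice. ∎
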